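\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{result}{Result}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tn}{{\tilde n}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tave}{T_{ave}}

\title{Gossiping with Effective Resistance Weights:\\ A Short Proof with Sharper Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In effective resistance (ER) gossiping, the nodes of a graph compute the mean of their values by repeated pairwise averaging, and each edge is chosen with probability proportional to its effective resistance. Can, Soori, Aybat, Dehnavi and G\"urb\"uzbalaban bounded the averaging time of this method on unweighted graphs by means of conductance, an explicit spectrum, and hitting times. We derive their bounds, in stronger form, from one Cauchy--Schwarz estimate and one test vector. At fixed accuracy, on a path of $c\ge2$ cliques of size $\tn$, ER gossiping takes $\Theta(c^3\tn^2)$ steps and uniform gossiping takes $\Theta(c^3\tn^3)$ steps. The case $c=2$ is their $\Theta(n)$ speedup on the barbell graph with $n$ nodes. On every connected unweighted graph, ER gossiping takes $\cO(n^3)$ steps, whatever the diameter. We also recover their lower bound on the barbell graph for algorithms with equal clock rates. Their proof uses this hypothesis but their statement omits it, and we show that the statement is false if the rates are unrestricted.
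\end{abstract}

\noindent\textbf{Keywords:} randomized gossiping $\cdot$ consensus $\cdot$ effective resistance $\cdot$ spectral gap

\section{Introduction}

Let $\cG=(\cN,\cE)$ be a connected simple graph on $n\ge3$ nodes, with a unit resistor on every edge. The effective resistance (ER) $R_{ij}$ is the voltage needed to drive a unit current from node $i$ to node $j$. An edge has large effective resistance when few other routes join its ends. Aybat and G\"urb\"uzbalaban \cite{AG} proposed to use this in randomized gossiping \cite{BGPS} by activating each edge with probability proportional to $R_{ij}$, so that bottleneck edges are used more often.

Can, Soori, Aybat, Dehnavi and G\"urb\"uzbalaban \cite{Can} proved that this rule is faster than uniform gossiping by a factor $\Theta(n)$ on the barbell graph. This is the second of their three main results, each of which has its own method of proof. For the first, on paths of cliques, they classify the cuts of least conductance and apply Cheeger's inequalities. For the second, they find the whole spectrum of a weighted barbell graph through orbit chains, following \cite{BDPX}, count spanning trees, and expand the resulting square roots. For the third, they invoke a bound of Roch \cite{Roch} on the barbell graph, and pass through hitting and mixing times on general graphs. We know of no other proof of these results.

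\medskip
\textbf{Contributions.} We replace all of these arguments by a direct estimate of a Rayleigh quotient. The lower bound is the Cauchy--Schwarz inequality along a shortest path, in which an edge may be replaced by a clique that contains it. The upper bound comes from the vector that records which clique a node belongs to. No eigenvalue is computed. The proof is self-contained: the standard facts on gossiping and resistances that it uses are also proved, in a few lines each.

The argument gives more than the original one. It determines the order of both averaging times on paths of cliques, where the bounds of \cite{Can} do not match, and it removes the diameter from the bound for general graphs.

One clause of \cite[Result 3]{Can} needs a correction. It asserts that ER gossiping has optimal order on the barbell graph among all symmetric probability matrices, but the proof given there applies when the clock rates are equal. We prove the lower bound for a larger class than that proof covers, and give a counterexample to the unrestricted wording. All other assertions of \cite[Results 1--3]{Can} are obtained in full.

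\medskip
\textbf{Related work.} Our tools are classical, and what we add is their application to this problem. Lemma~\ref{lem:chain} adapts McKay's lower bound $4/(n\cD)$ on the algebraic connectivity of a graph of diameter $\cD$, published by Mohar \cite{Mohar}. It belongs to the family of Poincar\'e inequalities proved by paths or resistances; see \cite{DS} and \cite[Section 7.2]{Gau}. The fact that the degrees along a shortest path sum to at most $3n$ is a standard device for random walks with degree-dependent weights \cite{IKY,NOSY}. Our lower bound on $R_{ij}$ is a weak form of an inequality of Coppersmith, Feige and Shearer \cite{CFS}.

The lower bound on the barbell graph expresses the same obstruction as Roch's bound \cite{Roch}. Jafarizadeh \cite{Jaf} showed that unequal clock rates can speed up gossiping. Olesker-Taylor and Zanetti \cite[Theorem C]{OZ} used weighted spanning trees to build fast continuous-time chains on graphs of small diameter, and our counterexample is an instance of their idea.

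\medskip
\textbf{Outline.} Section~\ref{sec:prelim} describes the algorithms. Section~\ref{sec:main} states the results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:concl} concludes. Appendix~\ref{app} proves the two standard statements of Section~\ref{sec:prelim}.

\medskip
\textbf{Notation.} We write $d_i$ for the degree of node $i$, $e_i$ for the $i$-th coordinate vector, $\one$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm. Sums over $\cE$ count each edge once. The Laplacian is $\cL\triangleq\sum_{(i,j)\in\cE}(e_i-e_j)(e_i-e_j)^\top$, and $\cL^\dagger$ is its pseudoinverse. A \emph{clique} $K$ is any complete subgraph, and $|K|$ is its number of nodes. The accuracy $\eps$ ranges over $(0,\eps_0]$ for an arbitrary fixed $\eps_0<1$. The constants in $\cO$, $\Omega$ and $\Theta$ depend only on $\eps_0$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Randomized gossiping}

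A gossiping algorithm is given by a nonnegative matrix $P$ whose entries sum to $1$ and vanish outside the edges of $\cG$. At each step, independently of the past, node $i$ wakes up and contacts $j$ with probability $P_{ij}$, and both nodes replace their values by the mean of the two. The wake-up probability $p_i\triangleq\sum_jP_{ij}$ is proportional to the rate of the Poisson clock at node $i$. In the model of \cite{Can}, these rates may be chosen freely. \emph{Equal clock rates} means that $p_i=1/n$ for all $i$.

The edge $(i,j)$ is therefore activated with probability $q_{ij}\triangleq P_{ij}+P_{ji}$, and the vector of values then changes by
\[
y^{k+1}=W^{(i,j)}y^k,\qquad W^{(i,j)}\triangleq I-\tfrac12(e_i-e_j)(e_i-e_j)^\top .
\]
With $\bar y$ the mean of the entries of $y^0$, the $\eps$-averaging time is
\[
\Tave(\eps,P)\triangleq\sup_{y^0\neq0}\ \inf\Big\{k:\ \mathbb{P}\big(\|y^k-\bar y\one\|\ge\eps\|y^0\|\big)\le\eps\Big\}.
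\]
Let $\overline W_P\triangleq\sum_{(i,j)\in\cE}q_{ij}W^{(i,j)}$, and let $1-\Delta(P)$ be its second largest eigenvalue. By Rayleigh's principle, the spectral gap $\Delta(P)$ is
\begin{equation}\label{eq:gap}
\Delta(P)=\min_{0\ne x\perp\one}\frac{Q(x)}{2\|x\|^2},
\qquad\text{where}\quad
Q(x)\triangleq\sum_{(i,j)\in\cE}q_{ij}(x_i-x_j)^2 .
\end{equation}
We use the following version of \cite[Theorem 3]{BGPS}.

\begin{theorem}\label{thm:time}
If $\Delta(P)=0$, then $\Tave(\eps,P)=\infty$. Otherwise
\[
\frac{1}{2\Delta(P)}\log\frac1{\eps(2-\eps)}\ \le\ \Tave(\eps,P)\ \le\ \Big\lceil\frac{3}{\Delta(P)}\log\frac1\eps\Big\rceil ,
\]
and hence $\Tave(\eps,P)=\Theta\big(\log(1/\eps)/\Delta(P)\big)$.
\end{theorem}

\subsection{Uniform gossiping}

In uniform gossiping, a uniformly random node contacts a uniformly random neighbor. Thus $P^u_{ij}=1/(nd_i)$ on edges, and
\begin{equation}\label{eq:qu}
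q^u_{ij}=\frac1n\Big(\frac1{d_i}+\frac1{d_j}\Big).
\end{equation}

\subsection{ER gossiping}

The effective resistance equals $R_{ij}=(e_i-e_j)^\top\cL^\dagger(e_i-e_j)$. We need three known facts about it, the first of which is Foster's theorem \cite{Foster}.

\begin{lemma}\label{lem:R}
\textup{(i)} $\sum_{(i,j)\in\cE}R_{ij}=n-1$.
\textup{(ii)} If deleting the edge $(i,j)$ disconnects $\cG$, then $R_{ij}=1$.
\textup{(iii)} Every edge $(i,j)$ satisfies $R_{ij}\ge4/(d_i+d_j+2)$.
\end{lemma}

ER gossiping uses the symmetric matrix with $P^r_{ij}=R_{ij}/(2(n-1))$ on edges. Its entries sum to $1$ by (i), and
\begin{equation}\label{eq:qr}
q^r_{ij}=\frac{R_{ij}}{n-1}.
\end{equation}
This is the normalization of \cite{Can}, whose main results also concern unit resistors.

For $c\ge2$ and $\tn\ge1$, a \emph{$c$-barbell graph} consists of $c$ disjoint cliques of size $\tn$ in a row, with one edge, called a \emph{bridge}, between each two consecutive cliques. It has $n=c\tn$ nodes. Two bridges are allowed to share an end. For $c=2$ this is the \emph{barbell graph}, whose bridge we denote by $(i^*,j^*)$.

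\section{Main Results}\label{sec:main}

The results are numbered to match those of \cite{Can}. The first gives the order of both averaging times on $c$-barbell graphs.

\begin{result}\label{res:c}
On a $c$-barbell graph with $n=c\tn$ nodes,
\begin{equation}\label{eq:gaps}
\frac{2}{3c^3\tn^3}\le\Delta(P^u)\le\frac{12}{c^3\tn^3},
\qquad
\frac{2}{3c^3\tn^2}\le\Delta(P^r)\le\frac{12}{c^3\tn^2}.
\end{equation}
Consequently, $\Tave(\eps,P^u)=\Theta(c^3\tn^3\log(1/\eps))$ and $\Tave(\eps,P^r)=\Theta(c^3\tn^2\log(1/\eps))$.
\end{result}

Up to constants and the factor $\log(1/\eps)$, \cite[Result 1]{Can} places the first time between $c^2\tn^3$ and $c^4\tn^6$, and the second between $c^2\tn^2$ and $c^4\tn^4$. Both statements follow from Result~\ref{res:c}. Because our bounds match, the speedup needs no separate argument.

\begin{result}\label{res:speed}
On a $c$-barbell graph, $\Tave(\eps,P^r)=\Theta(1/\tn)\,\Tave(\eps,P^u)$, uniformly in $c$. In particular, on the barbell graph,
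\[
\Tave(\eps,P^r)=\Theta(1/n)\,\Tave(\eps,P^u).
\]
\end{result}

The last result concerns optimality on the barbell graph, and arbitrary connected graphs.

\begin{result}\label{res:gen}
\textup{(a)} On the barbell graph, $\Tave(\eps,P^r)=\Theta(n^2\log(1/\eps))$. Every $P$ with $q_{i^*j^*}\le\kappa/n$, where $\kappa>0$, satisfies
\[
\Tave(\eps,P)=\Omega\big(\kappa^{-1}n^2\log(1/\eps)\big).
\]
For $\kappa=2$, this class contains $P^r$ and every $P$ with equal clock rates, symmetric or not. ER gossiping thus has optimal order in this class.

\textup{(b)} On every connected graph $\cG$, we have $\Delta(P^r)\ge4/(3n^3)$, and so
\[
\Tave(\eps,P^r)\le\big\lceil\tfrac94n^3\log(1/\eps)\big\rceil .
\]
\end{result}

Part (b) implies the bounds $\Delta(P^r)\ge1/(6\cD n^3)$ and $\Tave(\eps,P^r)=\cO(\cD n^3\log(1/\eps))$ of \cite{Can} for graphs of diameter $\cD$. The order $n^3$ is attained on the path, which is the case $\tn=1$ of Result~\ref{res:c}.

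\begin{remark}\label{rem:sym}
In \cite{Can}, the optimality in part (a) is stated for all symmetric $P$. The proof there treats a symmetric $P$ as doubly stochastic. Since the entries of $P$ sum to $1$, this amounts to assuming that $nP$ is doubly stochastic, and hence that the clock rates are equal. Part (a) covers that case. Symmetry alone is not enough: Proposition~\ref{prop:counter} gives a symmetric $P$ with averaging time $\cO(n\log(1/\eps))$.
\end{remark}

\begin{remark}
Lazy Metropolis gossiping activates the edge $(i,j)$ with probability $1/(n\max\{d_i,d_j\})$, and idles with the probability left over. Formula \eqref{eq:gap} still gives its gap. By Lemma~\ref{lem:R}(iii), $R_{ij}\ge1/\max\{d_i,d_j\}$, so ER gossiping activates each edge at least as often. Its gap is therefore at least the lazy Metropolis gap on every connected graph. The comparison in \cite{Can} is between bounds on the two gaps, for $\cD\le11$.
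\end{remark}

\section{Proofs of Main Results}\label{sec:proofs}

By Theorem~\ref{thm:time}, it suffices to estimate the minimum in \eqref{eq:gap}. Every lower bound on the gap in Results~\ref{res:c}--\ref{res:gen} comes from the same lemma.

\begin{defi}
The \emph{length} of a clique $K$ with $|K|\ge2$ is $\ell(K)\triangleq2/(|K|\,q_K)$, where $q_K$ is the least value of $q_{ij}$ on the edges of $K$. In particular, a single edge has length $1/q_{ij}$. A \emph{chain} from $u$ to $v$ is a path $u=v_0,\dots,v_s=v$ together with pairwise edge-disjoint cliques $K^1,\dots,K^s$ such that $K^t$ contains $v_{t-1}$ and $v_t$. Its length is $\sum_t\ell(K^t)$.
\end{defi}

\begin{lemma}\label{lem:chain}
If every two distinct nodes are joined by a chain of length at most $\rho<\infty$, then $\Delta(P)\ge2/(n\rho)$.
\end{lemma}

\begin{proof}
Let $0\ne x\perp\one$, and let $Q_K$ be the part of the sum $Q(x)$ that comes from the edges of a clique $K$. For distinct $i,j\in K$, the inequality $\alpha^2+\beta^2\ge\frac12(\alpha+\beta)^2$ gives
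\[
\frac{Q_K}{q_K}\ \ge\ (x_i-x_j)^2+\sum_{h\in K\setminus\{i,j\}}\big[(x_i-x_h)^2+(x_h-x_j)^2\big]\ \ge\ \frac{|K|}{2}(x_i-x_j)^2 .
\]
That is, $(x_i-x_j)^2\le\ell(K)Q_K$. Now let $x_u$ and $x_v$ be the largest and smallest entries of $x$, and take a chain of length at most $\rho$ from $u$ to $v$. By Cauchy--Schwarz and edge-disjointness,
\[
x_u-x_v\le\sum_t\sqrt{\ell(K^t)\,Q_{K^t}}\le\sqrt{\rho\,Q(x)} .
\]
Every entry of $x$ is within $(x_u-x_v)/2$ of $\mu\triangleq(x_u+x_v)/2$. Since $x\perp\one$, we obtain
\[
\|x\|^2\le\|x-\mu\one\|^2\le\tfrac14\, n\rho\,Q(x),
\]
and the claim follows from \eqref{eq:gap}.
\end{proof}

\subsection{Proof of Results \ref{res:c} and \ref{res:speed} via chains of cliques}

The next proposition treats both algorithms at once. It says that the bridges determine the order of the gap, even if the other edges are activated $\tn$ times less often.

\begin{proposition}\label{prop:b}
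Let $b>0$. On a $c$-barbell graph, suppose that $b\le q_{ij}\le2b$ on the bridges and $q_{ij}\ge b/\tn$ on all other edges. Then
\[
\frac{2b}{3cn}\le\Delta(P)\le\frac{12b}{cn}.
\]
\end{proposition}

\begin{proof}
A shortest path uses at most one edge in each of the $c$ cliques, since it cannot contain three mutually adjacent nodes. Make it a chain by assigning to each such edge its whole clique, of length at most $2/b$, and to each bridge the bridge itself, of length at most $1/b$. Lemma~\ref{lem:chain} with $\rho=3c/b$ gives the lower bound.

For the upper bound, let $x$ equal $t-\frac{c+1}2$ on the $t$-th clique, for $t=1,\dots,c$. Then $x\perp\one$ and $\|x\|^2=n(c^2-1)/12$. Only the $c-1$ bridges contribute to $Q(x)$, so
\begin{equation}\label{eq:test}
\Delta(P)\le\frac{6}{n(c^2-1)}\sum_{\text{bridges }(i,j)}q_{ij}.
\end{equation}
The right side is at most $12b/(n(c+1))$.
\end{proof}

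It remains to choose $b$ for each algorithm.

\emph{Uniform gossiping: $b=1/(n\tn)$.} All degrees are at most $\tn+1\le2\tn$, so \eqref{eq:qu} gives $q^u_{ij}\ge b$ on every edge. The ends of a bridge have degree at least $\tn$, so $q^u_{ij}\le2b$ on the bridges.

\emph{ER gossiping: $b=1/n$.} On a bridge, \eqref{eq:qr} and Lemma~\ref{lem:R}(ii) give $q^r_{ij}=1/(n-1)\in[b,2b]$. Each clique meets at most two bridges, so every other edge has $d_i+d_j\le2\tn$. For such an edge Lemma~\ref{lem:R}(iii) gives $R_{ij}\ge2/(\tn+1)\ge1/\tn$, and hence $q^r_{ij}\ge b/\tn$.

Since $n=c\tn$, Proposition~\ref{prop:b} now gives \eqref{eq:gaps}, and Theorem~\ref{thm:time} completes the proof of Result~\ref{res:c}. Dividing one averaging time by the other proves Result~\ref{res:speed}. \qed

\subsection{Proof of Result \ref{res:gen} via the same two estimates}

(a) The order of $\Tave(\eps,P^r)$ is the case $c=2$ of Result~\ref{res:c}. Inequality \eqref{eq:test} used no assumption on $P$, and for $c=2$ it reads $\Delta(P)\le2q_{i^*j^*}/n$. Thus $q_{i^*j^*}\le\kappa/n$ implies $\Delta(P)\le2\kappa/n^2$, and Theorem~\ref{thm:time} gives the lower bound. Finally, $q^r_{i^*j^*}=1/(n-1)\le2/n$, and equal clock rates imply $q_{i^*j^*}\le p_{i^*}+p_{j^*}=2/n$.

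(b) Let $v_0,\dots,v_s$ be a shortest path between two nodes. If a node is within distance $1$ of both $v_t$ and $v_{t'}$, then $|t-t'|\le2$. Each node is therefore equal or adjacent to at most three nodes of the path, so $\sum_{t=0}^s(d_{v_t}+1)\le3n$. Regard the path as a chain of single edges. By \eqref{eq:qr} and Lemma~\ref{lem:R}(iii), its length is at most
\[
\frac{n-1}4\sum_{t=1}^s\big(d_{v_{t-1}}+d_{v_t}+2\big)\le\frac{3n^2}2 .
\]
Lemma~\ref{lem:chain} gives $\Delta(P^r)\ge4/(3n^3)$, and Theorem~\ref{thm:time} gives the bound on the averaging time. \qed

\medskip
We finish with the counterexample announced in Remark~\ref{rem:sym}. It is not used in the proofs above.

\begin{proposition}\label{prop:counter}
On the barbell graph there is a symmetric $P$, positive on every edge, with $\Delta(P)\ge1/(8n)$. Hence $\Tave(\eps,P)=\cO(n\log(1/\eps))$.
\end{proposition}

\begin{proof}
Let $S$ be the set of the $n-2$ edges other than the bridge that meet $i^*$ or $j^*$. Give mass $1/8$ to the bridge and mass $1/(2n)$ to each edge of $S$. These masses sum to less than $1$. Spread the remainder evenly over $\cE$ to obtain a probability distribution $q$, and put $P_{ij}=P_{ji}=q_{ij}/2$.

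Let $x\perp\one$ and $\mu\triangleq(x_{i^*}+x_{j^*})/2$. A node $h$ in the clique of $i^*$ satisfies
\[
(x_h-\mu)^2\le2(x_h-x_{i^*})^2+\tfrac12(x_{i^*}-x_{j^*})^2,
\]
and the same holds in the other clique with $i^*$ and $j^*$ exchanged. Summing over all nodes gives
\[
\|x\|^2\le\|x-\mu\one\|^2\le2\sum_{(i,j)\in S}(x_i-x_j)^2+\frac n2(x_{i^*}-x_{j^*})^2\le4n\,Q(x).
\]
Now apply \eqref{eq:gap} and Theorem~\ref{thm:time}.
\end{proof}

\section{Conclusions}\label{sec:concl}

On a $c$-barbell graph, both uniform and ER gossiping have a spectral gap of order $b/(cn)$, where $b$ is the order of the probability of activating a given bridge. ER weights raise $b$ by a factor $\tn$, and this accounts for the whole speedup. The same lemma, applied to single edges, gives the bound $\cO(n^3\log(1/\eps))$ on every connected unweighted graph. On the barbell graph, the order of ER gossiping can be improved, but only by activating the bridge with probability of larger order than $1/n$.

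\appendix

\section{Supporting Results}\label{app}

\begin{proof}[Proof of Theorem \ref{thm:time}]
We follow the moment argument of \cite{BGPS}. Write $\Delta=\Delta(P)$ and $z^k=y^k-\bar y\one$. Each $W^{(i,j)}$ is an orthogonal projection that fixes $\one$. Hence $z^k\perp\one$, $\|z^k\|\le\|y^0\|$, and
\[
\mathbb{E}\big[\|z^{k+1}\|^2\,\big|\,z^k\big]=(z^k)^\top\overline W_Pz^k\le(1-\Delta)\|z^k\|^2 .
\]
Markov's inequality gives $\mathbb{P}(\|z^k\|\ge\eps\|y^0\|)\le\eps^{-2}e^{-k\Delta}$. This is at most $\eps$ once $k\Delta\ge3\log(1/\eps)$, which proves the upper bound.

The positive semidefinite matrix $I-\overline W_P$ has trace $1$, so $\Delta\le1/(n-1)\le1/2$ and $1-\Delta\ge e^{-2\Delta}$. Let $y^0\perp\one$ be a unit eigenvector of $\overline W_P$ with eigenvalue $1-\Delta$. Then $\bar y=0$ and $\|y^k\|\le1$. If $\mathbb{P}(\|y^k\|\ge\eps)\le\eps$, then
\[
e^{-2k\Delta}\le(1-\Delta)^k=\mathbb{E}\big[(y^0)^\top y^k\big]\le\mathbb{E}\|y^k\|\le\eps+(1-\eps)\eps=\eps(2-\eps)<1 .
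\]
This is impossible if $\Delta=0$, and otherwise it gives the lower bound.

The $\Theta$ statement follows because, on $(0,\eps_0]$, both $\log(1/\eps)$ and the ratio $\log(\eps(2-\eps))/\log\eps$ are bounded below by positive constants. Indeed, the ratio is continuous and positive there, and tends to $1$ as $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:R}]
Since $\cG$ is connected, $\cL$ is positive definite on $\one^\perp$, and $\cL^\dagger$ is its inverse there. For an edge $(i,j)$, put $a=e_i-e_j\in\one^\perp$.

(i) The sum equals $\operatorname{tr}(\cL^\dagger\cL)=n-1$.

(ii) Let $\phi$ be the indicator vector of the component that contains $i$ after the edge is deleted. Then $\cL\phi=a$, so $R_{ij}=a^\top\cL^\dagger\cL\phi=a^\top\phi=1$.

(iii) By Cauchy--Schwarz, $4=(a^\top a)^2\le(a^\top\cL a)(a^\top\cL^\dagger a)=(d_i+d_j+2)R_{ij}$.
\end{proof}

\end{document}
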